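# Heisenberg-limited Hamiltonian learning without a reliable clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heisenberg-limited algorithms for Hamiltonian learning assume that each evolution lasts exactly as long as requested. Shin, Lee and Oh asked whether this scaling survives when evolutions must last at least $T$ and are mistimed by a constant relative amount $\delta$. Such errors hide the overall scale of the Hamiltonian and dephase every query. We prove a threshold theorem for learning everything except the scale. If $\delta T$ is below a constant, every extensive low-intersection Hamiltonian with $m$ terms can be learned efficiently in total evolution time $\mathcal O(m^{3/2}T/\varepsilon)+\mathrm{poly}(m,T)$, down to $\varepsilon=e^{-\Omega(m)}$. The errors may be biased, correlated and of unknown distribution. Both restrictions are necessary up to their constants: Heisenberg scaling can fail when $\delta T\ge\pi$, and it can fail below $\varepsilon=e^{-\mathcal O(m)}$. For Hamiltonians with no other conserved quantity in the model space, we remove both restrictions and allow every $\delta<1$. The main ingredient is a rigidity theorem, which says that a local observable orthogonal to the Hamiltonian is far from every slowly varying function of the energy.

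## I. Introduction

The interactions in a quantum device are usually inferred from its dynamics. One writes $H=\sum_{x=1}^m\alpha_xP_x$, runs $e^{-iHt}$ for chosen durations, and estimates the coefficients. With control between the evolutions, error $\varepsilon$ costs total time proportional to $1/\varepsilon$, the Heisenberg limit [2–4]. Shin, Lee and Oh [1] showed that, for logarithmically sparse $H$, this remains possible when every evolution lasts at least $T$.

These algorithms trust their clock. The last open problem in [1] concerns a device that, asked to evolve for time $T$, evolves for an unknown time in $[(1-\delta)T,(1+\delta)T]$. One consequence is unavoidable: a clock that is always slow cannot be distinguished from a rescaled Hamiltonian. The meaningful target is therefore $H$ up to scale, that is, the ratios of its coefficients.

The second consequence is more serious. A Heisenberg-limited experiment combines about $1/\varepsilon$ queries coherently, and each query now carries an unknown error $e^{-isH}$. In a many-body system this error is far from the identity even for small constant $s$. It is also generated by the operator being learned, which is the standard situation in which error correction cannot restore Heisenberg scaling [6–8]. We therefore ask:

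> *Can a many-body Hamiltonian be learned, up to scale, at the Heisenberg limit when every query has a constant relative timing error?*

**Our contribution and technical overview.** The answer is yes below a constant noise threshold, for every extensive low-intersection Hamiltonian and down to exponentially small error. This includes commuting and integrable models. Our lower bound shows that the threshold and the precision floor are both real.

Given a good estimate $G$ of $H$, a timing error acts essentially as $e^{-isG}$, with $s$ in a known window. Suppose that an observable $D$ is almost orthogonal to all of these unitaries. We build a circuit that transfers the $D$-component of the residual dynamics to the phase of one memory qubit, and removes the timing error from that qubit. The phase can then accumulate over $1/\varepsilon$ queries.

The main difficulty is to find enough such observables. The error operators may span every diagonal matrix in the energy basis, so exact orthogonality can erase the signal. We prove that approximate orthogonality does not. Within a small constant window, approximating a local observable orthogonal to $G$ by the unitaries $e^{-isG}$ requires exponentially large coefficients. The noise can thus be suppressed exponentially while a constant fraction of the signal remains. In effect, the system serves as its own clock.

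## II. Problem setup and main results

**Hamiltonian model.** Let $P_1,\dots,P_m$, with $m\ge2$, be known, distinct, non-identity Pauli operators on $n$ qubits, with real span $\mathcal V$. The unknown Hamiltonian is $H=\sum_x\alpha_xP_x$ with $|\alpha_x|\le1$. Coefficients may vanish. The model has *degree* $\mathfrak d$ if the support of each $P_x$ meets at most $\mathfrak d$ other supports. Constant degree is the low-intersection model of [2], which includes all finite-range lattice systems.

**Access model.** Fix $T\ge1$ and $0\le\delta<1$. If the $i$-th query requests a time $t\ge T$, the device applies
$$e^{-iH\theta_i(t)},\qquad \theta_i(t)=\int_0^tr_i(y)\,dy,\qquad r_i(y)\in[1-\delta,1+\delta].$$
The measurable functions $r_1,r_2,\dots$ are unknown and are fixed before the run. They may depend on $H$ and on the algorithm, but not on its random choices or measurement outcomes.

This covers multiplicative errors, offsets of size at most $\delta T$, and fluctuations of the overall amplitude during a query. By conditioning, it also covers random errors with arbitrary correlations. As in [1], known gates and ancillas are ideal, and queries are neither controlled nor reversed.

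**Complexity measures.** We count the number of queries $\mathcal N$, the total requested time $t_{\rm tot}$, and the number of known gates and classical operations.

**Definitions.** Let $\tau(X)=2^{-n}\operatorname{tr}X$, $\langle X,Y\rangle=\tau(X^\dagger Y)$ and $\|X\|_F^2=\langle X,X\rangle$. The words *unit* and *orthogonal* refer to this inner product. We write $\|X\|_\infty$ for the operator norm and $\|X\|_{\ell_\infty}$ for the largest absolute Pauli coefficient. On $\mathcal V$ we have $\|X\|_\infty\le\sqrt m\|X\|_F$.

We identify $X$ with the vector $|X\rangle=(X\otimes I)|\Phi\rangle$, where $|\Phi\rangle$ is maximally entangled. This preserves inner products. Finally, $\operatorname{sinc}y=\sin y/y$.

**Problem 1 (Learning with timing errors).** Given $0<\varepsilon\le1/8$, output $\widetilde H\in\mathcal V$ such that
$$\min_{b\in\mathbb R}\|H-b\widetilde H\|_F\le\varepsilon$$
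with probability at least $0.9$, for every allowed error sequence.

The free factor is necessary, because $H$ with $r_i\equiv1$ and $H/(1+\delta)$ with $r_i\equiv1+\delta$ give identical queries. One calibrated coefficient removes it. If $\alpha_1$ is known and $|\alpha_1|\ge2\varepsilon$, rescaling $\widetilde H$ to match $\alpha_1$ gives every coefficient within $4\varepsilon/|\alpha_1|$.

**Main results.**

**Theorem 1 (Threshold theorem).** *For every $\mathfrak d$ there is $c>0$ with the following property. Suppose that the model has degree $\mathfrak d$ and that*
$$\delta T\le c,\qquad \varepsilon\ge mT\,e^{-c\|H\|_F^2}.$$
*Then Problem 1 can be solved with requested times in $[T,2T]$, with $\mathrm{poly}(n,m,T,1/\varepsilon)$ known operations, and with*
$$t_{\rm tot}=\mathcal O\!\left(\frac{m^{3/2}T}{\varepsilon}\right)+\mathrm{poly}(m,T).$$

For an *extensive* Hamiltonian, meaning $\|H\|_F^2=\Omega(m)$, the precision floor is exponentially small.

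Our unit of time is set by a single coefficient. Thus $T=1$ already corresponds to minimum time $\|H\|_\infty$ after the Hamiltonian is normalized to unit operator norm, as in [1]. In those units, one fixed $\delta>0$ is tolerated for every constant minimum time, once the system is large.

The next result removes the threshold and the floor when $H$ is the only conserved quantity in $\mathcal V$.

**Theorem 2 (Arbitrarily large timing errors).** *Let the Pauli family be arbitrary. Suppose that, for a known $\gamma\in(0,1]$, every unit $A\in\mathcal V$ orthogonal to $H$ satisfies $\|[H,A]\|_F\ge\gamma$. Then, for all $T$, $\delta<1$ and $\varepsilon$, Problem 1 can be solved with requested times in $[T,2T]$ and*
$$t_{\rm tot}=\mathrm{poly}\!\left(m,T,\frac1\gamma,\frac1{1-\delta}\right)\frac1\varepsilon .$$
*The number of known operations is polynomial in the same parameters, $n$ and $1/\varepsilon$.*

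The hypothesis holds with $\gamma\ge1/\mathrm{poly}(n)$, with high probability, for the random and smoothed local ensembles of [9, Theorem 2.2]. Without it, both restrictions in Theorem 1 are needed.

**Theorem 3 (Necessity of the threshold and the floor).** *Let $\delta>0$, and let the $r_i$ be independent constants, uniform on $[1-\delta,1+\delta]$. Any algorithm that solves Problem 1 for both Hamiltonians $(\frac12\pm2\varepsilon)Z_1+\sum_{j=2}^nZ_j$ needs*
$$\mathcal N=\Omega\!\left(\frac{\mu^2\delta^2}{\varepsilon^2\log^2(2n)}\right),\qquad \mu=\begin{cases}1/2,&\delta T\ge\pi,\\ (\delta T/40)^{4n},&\delta T<\pi.\end{cases}$$

Hence the largest tolerable $\delta T$ is $\Theta(1)$ in the worst case. For fixed $\delta>0$ and $T$ with $\delta T\le c$, worst-case Heisenberg scaling for extensive Hamiltonians lasts until $\log(1/\varepsilon)=\Theta(m)$.

## III. Algorithm overview

The protocol first finds an estimate with inverse-polynomial error, at a cost independent of $\varepsilon$. It then repeats the round
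$$G\ \xrightarrow{\text{protected queries}}\ \text{memory-qubit phases}\ \xrightarrow{\text{averaging}}\ \widehat Y\approx\mathcal M\Delta\ \xrightarrow{\text{update}}\ G',$$
where $\Delta$ is the difference between a fixed multiple of $H$ and $G$.

The linear map $\mathcal M$ depends on the timing errors, so the learner does not know it. We arrange that its real part is positive for every error sequence. A small step along $\widehat Y$ then reduces the error regardless.

## IV. Correcting timing errors

Fix a known $G\in\mathcal V$ and a window $S>0$, and put $B=1+S\|G\|_F$. Define a $2n$-qubit density matrix and a filter by
$$K_S=\frac1{2S}\int_{-S}^S|e^{-isG}\rangle\langle e^{-isG}|\,ds,\qquad g_\lambda(x)=\frac{\lambda^2}{\lambda^2+x^2}.$$
For $x\ge0$ we have $0\le g_\lambda(x)\le1$ and $xg_\lambda(x)\le\lambda/2$.

If $\|X\|_F\le1$, then
$$\sup_{|s|\le S}|\langle e^{-isG},X\rangle|\le\big(16B\,\langle X|K_S|X\rangle\big)^{1/3}.\tag{1}$$
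Indeed, the overlap is $\|G\|_F$-Lipschitz in $s$. If its largest modulus is $p\le1$, the modulus is at least $p/2$ on an interval of length $\min\{S,p/(2\|G\|_F)\}$.

**Lemma 1 (Protected query).** *Let $0<\zeta<1/2$. Let $D$ be Hermitian, with $\|D\|_F\le1$ and*
$$|\tau(e^{isG}D)|\le\zeta^4/B\qquad(|s|\le2S).\tag{2}$$
*There is a circuit that makes one uncontrolled call to a unitary $U$ and acts on a memory qubit as follows. Suppose that $U=e^{-isG}V$, where $|s|\le S$, $\|V-I\|_\infty\le h$, and $\|V-I+iW\|_\infty\le h^2$ for a Hermitian $W$. Then the $(0,1)$ entry of the memory's density matrix is multiplied by*
$$z=1-2i\langle D,W\rangle+\mathcal O(h^2+\zeta).$$

*Proof.* Let $\lambda=\zeta^3/B$ and define the unitary $R=(K_S-i\lambda)(K_S+i\lambda)^{-1}$.

For unit $Y$, the vector $X=(R-1)^\dagger Y/2$ has norm at most one and satisfies $\langle X|K_S|X\rangle\le\lambda/2$. So (1) gives $\|(R-1)|e^{-isG}\rangle\|\le4\zeta$ for $|s|\le S$. Also, by (2),
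$$\|(R+1)|e^{-isG}D\rangle\|\le\frac2\lambda\|K_S|e^{-isG}D\rangle\|\le2\zeta.$$

Using one extra qubit, define
$$|\psi_\pm\rangle=\frac1{\sqrt2}\Big(|I\pm D\rangle|0\rangle+\sqrt{1-\|D\|_F^2}\,|I\rangle|1\rangle\Big).$$
These vectors have norm $1+\mathcal O(\zeta)$. With $R_s=e^{isG}Re^{-isG}$, the two bounds give $R_s\psi_+=\psi_-+\mathcal O(\zeta)$ for all $|s|\le S$.

The circuit prepares $\psi_+$, applies $R$ if the memory is $1$, applies $U$, and applies $R$ if the memory is $0$. It then discards everything except the memory. Writing $V=I+E$, the resulting factor is
$$z=\langle UR\psi_+|RU\psi_+\rangle=\langle V\psi_-|R_sV\psi_+\rangle+\mathcal O(\zeta)=1+\langle E\psi_-|\psi_-\rangle+\langle\psi_+|E\psi_+\rangle+\mathcal O(h^2+\zeta).$$
Now use $E=-iW+\mathcal O(h^2)$ and $\langle\psi_+|W|\psi_+\rangle-\langle\psi_-|W|\psi_-\rangle=2\langle D,W\rangle$. ∎

**Preserving the signal.** We will enforce (2) by filtering. If $\rho=\mathbb E_u|e^{-iuG}\rangle\langle e^{-iuG}|$ for any random time $u$, and $X$ is unit, then
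$$g_\lambda(\rho)X=X-\mathbb E_u\big[c(u)e^{-iuG}\big]\quad\text{with }|c(u)|\le1/\lambda.\tag{3}$$
This follows from $1-g_\lambda(\rho)=\rho\cdot\rho(\lambda^2+\rho^2)^{-1}$. We must show that the subtracted term cannot cancel a local observable.

**Definition 1 (Rigidity).** Let $\mathcal B(\sigma,\Gamma)$ consist of the functions $f(E)=\int_{-\sigma}^\sigma e^{-isE}\,d\nu(s)$, where $\nu$ is a complex measure of total variation at most $\Gamma$. Call $G$ *$(\sigma,\Gamma,\kappa)$-rigid* if $\|A-f(G)\|_F\ge\kappa$ for every $f\in\mathcal B(\sigma,\Gamma)$ and every unit $A\in\mathcal V$ orthogonal to $G$.

**Theorem 4 (Rigidity of local Hamiltonians).** *For every $\mathfrak d$ there are $\sigma_0,c_0,\kappa\in(0,1)$ and $v_0$ such that the following holds in every model of degree $\mathfrak d$. Each $G\in\mathcal V$ with $\|G\|_{\ell_\infty}\le2$ and $v=\|G\|_F^2\ge v_0$ is $(\sigma_0,e^{c_0v},\kappa)$-rigid.*

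*Proof sketch (see Appendix C for the proof).* The density of states obeys a Gaussian lower bound on intervals of constant length, out to energies of order $v$. A sampling inequality then controls $f$ in the bulk of the spectrum by $\|f(G)\|_F$, even if its Fourier coefficients are exponentially large. A cluster expansion shows that such a function has overlap only $\mathcal O(v^{-1/2})$ with $A$ in the bulk, where $A$ has constant weight. ∎

## V. Coefficient extraction by phase accumulation

Suppose that we know a nonzero $G_0\in\mathcal V$ and numbers $\eta_0,S$ such that, for some unknown real $b$,
$$H=bH_*,\qquad H_*-G_0\perp G_0,\qquad\|H_*-G_0\|_F\le\eta_0,\qquad|b\theta_i(t)-t|\le S\tag{4}$$
for all $i$ and all $t\in[T,2T]$. Call $G\in\mathcal V$ *admissible* if $\Delta=H_*-G$ is orthogonal to $G_0$ and $\|\Delta\|_F\le\eta_0$.

Let $\mathcal L=[G,\cdot]$, which is self-adjoint for our inner product, and let $\mathcal W_u=\int_0^ue^{iy\mathcal L}dy$. Request $t$ uniformly from $[T,2T]$, and follow the query by $e^{itG}$. With $u=b\theta_i(t)$, this implements
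$$U=e^{-i(u-t)G}V,\qquad V=e^{iuG}e^{-iu(G+\Delta)}.$$
By Duhamel's formula, $U$ satisfies the hypothesis of Lemma 1 with $W=\mathcal W_u\Delta$ and $h=(S+2T)\sqrt m\|\Delta\|_F$.

For $A\in\mathcal V$ and a parameter $a\in[0,1]$, use the observable
$$\mathcal D(A)=i[G,A]+\frac aT\,\mathcal FA,\qquad\mathcal F=g_{\lambda'}(K_{2S}),\qquad\lambda'=\frac{\zeta^{12}}{16B^4}.$$
It is Hermitian, because $K_{2S}$ commutes with taking adjoints. For $\|A\|_F\le1$ it satisfies (2). Indeed, the commutator contributes zero, and (1), with window $2S$, bounds the other term by $(16B\lambda')^{1/3}=\zeta^4/B$.

The mean signal is $\mathbb E_t\langle\mathcal D(A),\mathcal W_u\Delta\rangle=\langle A,\mathcal M_i\Delta\rangle$, where
$$\mathcal M_i=\mathbb E_t\Big[1-e^{iu\mathcal L}+\frac aT\,\mathcal F\mathcal W_u\Big].\tag{5}$$
This map preserves Hermiticity.

**Lemma 2 (Refinement).** *There is an absolute constant $c_1>0$ for which the following holds. Let $\Lambda\ge1\ge q>0$ and $0<\varepsilon'<1$. Assume (4), with*
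$$\eta_0\le\frac{c_1q}{\Lambda m^2(S+2T)^2},\qquad\zeta=\frac{c_1q\varepsilon'}{\Lambda m}.$$
*Suppose that, for every admissible $G$, every $i$ and every $A\in\mathcal V$,*
$$\|\mathcal D(A)\|_F\le\Lambda\|A\|_F,\qquad\|\mathcal M_i\|\le3,\qquad\langle\Delta,\mathcal M_i\Delta\rangle\ge q\|\Delta\|_F^2.\tag{6}$$
*Then $\Lambda m^{3/2}\,\mathrm{poly}(1/q)/\varepsilon'$ queries suffice to find $G$ with $\|H_*-G\|_F\le\varepsilon'$, with probability at least $0.95$.*

*Proof.* Suppose that $G$ is admissible and $\|\Delta\|_F\le\eta$, where $\varepsilon'<\eta\le\eta_0$.

*One experiment.* For a small absolute constant $c_2\ge c_1$, set
$$N=\Big\lceil\frac{c_2\Lambda\sqrt{qm}}\eta\Big\rceil,\qquad k=\frac{2N}{\Lambda\sqrt m},\qquad\text{so that }2c_2\sqrt q\le k\eta\le4c_2\sqrt q.$$
Draw uniform signs $\xi\in\{\pm1\}^m$ and put $A_\xi=\sum_x\xi_xP_x$. Start the memory in $|+\rangle$. Apply $N$ protected queries with $D=\mathcal D(A_\xi)/(\Lambda\sqrt m)$ and independent requested times. Measure the memory in the Pauli $Y$ basis, obtaining $o\in\{\pm1\}$.

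Let $Y=\sum_xy_xP_x$ be the projection onto $\mathcal V$ of $N^{-1}\sum_i\mathcal M_i\Delta$, where the sum runs over these $N$ queries. It does not depend on $\xi$, and $\|Y\|_F\le3\eta$.

After averaging over its requested time, query $i$ multiplies the coherence by $e^{-i\phi_i}+\mathcal O(h^2+\zeta)$, where $\phi_i=(k/N)\langle A_\xi,\mathcal M_i\Delta\rangle$ and $|\phi_i|\le2h$. Every factor has modulus at most one, so the errors add:
$$\mathbb E[o\mid\xi]=\sin\big(k\langle A_\xi,Y\rangle\big)+\mathcal O\big(N(h^2+\zeta)\big).$$
Since $\mathbb E[\xi_x\sin(k\langle A_\xi,Y\rangle)]=\sin(ky_x)\prod_{x'\ne x}\cos(ky_{x'})$, it follows that
$$\|\mathbb E[oA_\xi/k]-Y\|_F=\mathcal O\big(k^2\eta^3+\Lambda m(h^2+\zeta)\big)\le q\eta/8$$
when $c_1$ and $c_2$ are small enough.

*One round.* Average $oA_\xi/k$ over $\mathcal O(m/(q^3p))$ experiments to obtain $\widehat Y$. The samples are independent and have squared norm $m/k^2$. By Chebyshev's inequality, with probability $1-p$, the estimate $\widehat Y$ is within $q\eta/4$ of the projection of $\mathcal M\Delta$ onto $\mathcal V$. Here $\mathcal M$ is the average of the $\mathcal M_i$ over the round, so it also satisfies (6).

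Let $\Pi$ project onto $\mathcal V\cap G_0^\perp$, and replace $G$ by $G+(q/9)\Pi\widehat Y$. By (6),
$$\|\Delta-(q/9)\Pi\mathcal M\Delta\|_F^2\le(1-q^2/9)\|\Delta\|_F^2.$$
The new error is therefore at most $(1-q^2/18)\eta+q^2\eta/36=(1-q^2/36)\eta$, and the new estimate is admissible.

*All rounds.* Start from $G_0$, and use $\eta_j=(1-q^2/36)^j\eta_0$ for as long as $\eta_j>\varepsilon'$. Take $p_j=(q^2/1440)\sqrt{\varepsilon'/\eta_j}$, so that $\sum_jp_j\le0.05$. Round $j$ costs $\Lambda m^{3/2}\mathrm{poly}(1/q)/\sqrt{\varepsilon'\eta_j}$ queries. Summing the geometric series proves the lemma. ∎

## VI. Full learning protocol and complexity

Two further lemmas, proved in Appendix D, supply the initial estimate. Their procedures use polynomially many known operations.

**Lemma 3 (Coarse direction).** *Let $0<w\le T$ and $\eta,\kappa\in(0,1)$. There is $\Gamma=\mathrm{poly}(m,T,1/w,1/(1-\delta),1/\kappa,1/\eta)$ with the following property. If $\|H\|_F\ge\kappa$ and $H$ is $(2\delta T+2w,\Gamma,\kappa)$-rigid, then $\mathrm{poly}(\Gamma)$ queries with $t\in[T,T+w]$ give, with probability at least $0.98$, a unit $\widehat H\in\mathcal V$ such that $\|\widehat H-H/b_0\|_F\le\eta$ for some $b_0\in\{\pm\|H\|_F\}$.*

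**Lemma 4 (Coarse scale).** *Let the model have degree $\mathfrak d$, and fix $s_1\in(0,1)$. Suppose that $\delta T$, $1/\|H\|_F$ and $mT\eta$ are below a constant depending only on $\mathfrak d$ and $s_1$. Given $\widehat H$ as in Lemma 3, $\mathrm{poly}(m,T)$ queries with $t\in[T,2T]$ give, with probability at least $0.98$, a number $\widehat b$ such that $|\widehat b/b_0-1|\le s_1/T$.*

**Algorithm 1 (Main).**

1. Obtain $\widehat H$ from Lemma 3.
2. For Theorem 1, obtain $\widehat b$ from Lemma 4 and set $G_0=\widehat b\widehat H$. For Theorem 2, set $G_0=\widehat H$.
3. Run Lemma 2 with the parameters below, and return its output.

| | $a$ | $S$ | $\Lambda$ | $q$ | $\varepsilon'$ |
|---|---|---|---|---|---|
| Theorem 1 | $10^{-4}$ | $\sigma_0/2$ | $\mathcal O(1)$ | $\Omega(1)$ | $\varepsilon/2$ |
| Theorem 2 | $0$ | $6\sqrt m\,T$ | $4\sqrt m$ | $\Omega\big((1-\delta)^3\gamma^4/m^2\big)$ | $\varepsilon/\sqrt m$ |

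In both cases $b=\langle G_0,H\rangle/\|G_0\|_F^2$, and the output satisfies $\|H-bG\|_F\le|b|\varepsilon'$. The failure probabilities sum to less than $0.1$. Appendix B bounds the number of known operations. It remains to check (4) and (6).

The variable $u=b\theta_i(t)$ has density at least $1/(2|b|T)$ on an interval of length $L=|b|(1-\delta)T$. Since $1-|\operatorname{sinc}y|\ge\min\{1,y^2\}/7$, every real $\omega$ satisfies
$$\mathbb E_t[1-\cos\omega u]\ge\frac{1-\delta}{14}\min\Big\{1,\frac{\omega^2L^2}4\Big\}.\tag{7}$$

*Proof of Theorem 1.* Put $v=\|H\|_F^2$. The hypothesis says that $v\ge c^{-1}\log(mT/\varepsilon)$. For small $c$, therefore, $v$ exceeds any required constant and $e^{c_0v/4}$ exceeds any required polynomial in $mT/\varepsilon$.

By Theorem 4, Lemma 3 applies with $w=\sigma_0/4$ and a sufficiently small $\eta=1/\mathrm{poly}(m,T)$. Apply Lemma 4 with $s_1=\sigma_0/20$. Then $|b-1|\le2s_1/T$, so
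$$|b\theta_i(t)-t|\le8s_1+2\delta T\le S.$$
Thus (4) holds with $\eta_0=2\sqrt m\,\eta$. We choose $\eta$ so that $\eta_0\le\kappa/8$ and $\eta_0$ meets the bound in Lemma 2.

We have $L\ge T/2$ and $T/2\le u\le3T$, so $\|\mathcal M_i\|\le3$. Every admissible $G$ has $\|G\|_{\ell_\infty}\le2$ and $\|G\|_F^2\ge v/4$. Lemma 5(c) in Appendix B gives $\Lambda=\mathcal O(1)$.

The range of $K_{2S}$ lies in $\ker\mathcal L$. So $\mathcal F$ preserves $\ker\mathcal L$ and is the identity on its complement. On an eigenspace of $\mathcal L$ with eigenvalue $\omega\ne0$, the real part of (5) is
$$\mathbb E_t\Big[1-\cos\omega u+a\,\frac{\sin\omega u}{\omega T}\Big].$$
If $|\omega|T\ge1/2$, then (7) bounds this below by $1/1792-2a\ge a/4$. If $|\omega|T<1/2$, then $|\omega u|<\pi/2$, and it is at least $a/\pi$. On $\ker\mathcal L$, the map (5) equals $a\,\mathbb E[u/T]\mathcal F$. Since $0\preceq\mathcal F\preceq1$, we obtain
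$$\langle\Delta,\mathcal M_i\Delta\rangle\ge\frac a4\|\mathcal F\Delta\|_F^2.$$

Now $1/\lambda'=\mathrm{poly}(m/\varepsilon)$. By (3) and Theorem 4, $\|\mathcal FA\|_F\ge\kappa\|A\|_F$ for all $A\in\mathcal V$ orthogonal to $G$. The component of $\Delta$ along $G$ has norm at most $2\eta_0\|\Delta\|_F$, because $\Delta\perp G_0$ and $\|G-G_0\|_F\le2\eta_0$. Hence $\|\mathcal F\Delta\|_F\ge\kappa\|\Delta\|_F/2$, and (6) holds with $q=a\kappa^2/16$.

Refinement uses $\mathcal O(m^{3/2}/\varepsilon)$ queries and initialization uses $\mathrm{poly}(m,T)$. Each query requests time at most $2T$. ∎

*Proof of Theorem 2.* For every function $f$ and every unit $A\in\mathcal V$ orthogonal to $H$,
$$\gamma\le\|[H,A-f(H)]\|_F\le2\|H\|_\infty\|A-f(H)\|_F.$$
So $H$ is $(\sigma,\Gamma,\gamma/(2m))$-rigid for all $\sigma$ and $\Gamma$. Taking $f=0$ also gives $\|H\|_F\ge\gamma/(2\sqrt m)$.

Lemma 3, with $w=T$, then gives (4) with any inverse-polynomial $\eta_0$, and with $\gamma/(4\sqrt m)\le|b|\le\sqrt m$. Take $\eta_0\le\gamma/(8m)$. Admissible estimates have $\|G\|_F\le2$, so $\|\mathcal L\|\le4\sqrt m=\Lambda$. Since $a=0$, we also have $\|\mathcal M_i\|\le2$.

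The component of $\Delta$ orthogonal to $H$ has norm at least $\|\Delta\|_F/2$. Therefore
$$\|[G,\Delta]\|_F\ge\Big(\frac\gamma{2|b|}-2\sqrt m\,\eta_0\Big)\|\Delta\|_F\ge\frac\gamma{4\sqrt m}\|\Delta\|_F.$$
By (7), $\langle\Delta,\mathcal M_i\Delta\rangle=\Omega\big((1-\delta)^3\gamma^2/m\big)\|[G,\Delta]\|_F^2$. This gives the stated $q$, which does not depend on $\eta_0$. Decrease $\eta_0$ as Lemma 2 requires, and apply that lemma. ∎

## VII. Discussion

Timing errors of constant size leave the ratios of coefficients learnable at the Heisenberg limit. For the Hamiltonians in Theorem 3, the limit $\varepsilon\to0$ at fixed size gives standard quantum scaling. Theorem 1 shows that, below threshold, this limit sets in only at exponentially small error. Enlarging the system therefore improves its protection.

Several questions remain. We have not located the threshold between $c$ and $\pi$, and we do not claim that the factor $m^{3/2}$ is optimal. The known operations are global, and their polynomial cost has high degree. Errors that react to the learner's random choices are outside our model.

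Theorem 1 also assumes known candidate terms of bounded degree. Rigidity needs some such assumption: for $H=\sum_jZ_j$, the two-body observable $\sum_{j<k}Z_jZ_k=(H^2-n)/2$ is a smooth function of $H$. It would be interesting to identify the protected directions in models with long-range interactions.

## Appendix A: Related work

The Heisenberg-limited algorithms of [1–5] assume exact durations. Among them, Shin and Tong [5] obtain total time $\widetilde{\mathcal O}(m/\varepsilon)$ for sparse local Hamiltonians, on a time grid of spacing nearly $1/\|H\|_\infty$. We borrow iterative cancellation from [1, 3, 4]. Probe states of the form $|I\pm P\rangle$ appear in [5].

The closest work on unknown durations is [9]. It learns generic local Hamiltonians up to scale from one unknown evolution time, using product states and classical shadows, at a cost polynomial in $1/\varepsilon$. The commutator gap in Theorem 2 is theirs. With coherent control, we obtain Heisenberg scaling and allow a different error in every query. Theorem 1 needs no gap. Recovering a Hamiltonian as a null vector, as Lemma 3 does, follows [9, 14], although our quadratic form is different.

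Error-corrected metrology characterizes asymptotic Heisenberg scaling by whether the signal lies outside a span of noise operators [6–8]. Recent work includes unknown noise and nuisance parameters [10, 11]. Lemma 1 is an approximate, efficiently implementable variant of the two-state codes of [6]. These criteria concern a fixed system as $\varepsilon\to0$, and Theorem 1 applies even where they fail.

Rejecting common noise with entangled states is established in spectroscopy [12], and exponentially accurate finite clocks were constructed for specially chosen spectra in [13]. Theorem 4 applies to every low-intersection Hamiltonian. Its proof uses standard cluster-expansion estimates [16, 17], exponential tilting, and a minorant due to Selberg [21]. The lower bound uses the classical simulation method of [15].

## Appendix B: Preliminaries

### 1. Quantum primitives

We use two known results.

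* Controlled $e^{iy\rho}$ can be implemented efficiently to diamond-norm error $\zeta$ from $\mathcal O((1+y^2)/\zeta)$ copies of $\rho$ [18, 19].
* A circuit preparing a purification of $K$ gives a block encoding of $K$. For a polynomial $p$ bounded on $[-1,1]$, $\mathcal O(\deg p)$ calls give a block encoding of $p(K)$ with constant normalization. Block encodings can be added and multiplied. A block-encoded approximate unitary can be applied by oblivious amplitude amplification [20].

Discretizing $s$ and simulating the known $G$ prepares purifications of $K_S$ and $K_{2S}$ to any inverse-polynomial accuracy. The functions $g_\lambda(x)$ and $(x-i\lambda)/(x+i\lambda)$ are $\mathcal O(1/\lambda)$-Lipschitz, so Jackson's theorem approximates them by polynomials of polynomial degree. This implements controlled $R$, and a block encoding of $\mathcal F$.

A linear combination then prepares $|D\rangle$ with a known inverse-polynomial normalization. We estimate $\|D\|_F^2$ to accuracy $\zeta^2$ by sampling, with failure probability $\zeta$. We then prepare $\psi_+$ by postselection, before it interacts with the memory.

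None of these steps queries $H$. Each protected query is thus implemented to error $\mathcal O(\zeta)$ with $\mathrm{poly}(n,m,S,T,1/\zeta)$ operations. Lemma 2 already allows an error of this size.

### 2. High-temperature estimates

In this subsection and in Appendix C, $C$ and $c'$ denote positive constants that depend only on $\mathfrak d$ and may change from line to line.

**Lemma 5.** *There is $s_0=s_0(\mathfrak d)\in(0,1)$ such that the following holds in every model of degree $\mathfrak d$. Let $G\in\mathcal V$, $\|G\|_{\ell_\infty}\le2$ and $v=\|G\|_F^2$. Then $F(z)=\log\tau(e^{zG})$ is analytic for $|z|\le2s_0$. For these $z$ and every unit $A\in\mathcal V$:*

*(a) $|F''(z)-v|\le v/2$ and $|F'''(z)|\le Cv$.*

*(b) If $A\perp G$, then $|\tau(Ae^{zG})|\le C\sqrt v\,|z|^2|e^{F(z)}|$.*

*(c) $\tau(A^4)\le C$ and $\|[G,A]\|_F\le C$.*

*Proof.* For $\mathbf z\in\mathbb C^m$ and $X\subseteq[m]$, let $Z_X=\tau(\exp\sum_{x\in X}z_xP_x)$. Let $\omega(Y)$ be the sum of the Taylor terms of $Z_Y$ that involve every variable in $Y$. Then $Z_X=\sum_{Y\subseteq X}\omega(Y)$.

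The weight $\omega$ factorizes over connected components of the overlap graph. If $\|\mathbf z\|_\infty\le3r$, then $|\omega(Y)|\le(e^{3r}-1)^{|Y|}$. For $x\in X$, separating the component that contains $x$ gives
$$Z_X=Z_{X\setminus x}+\sum_{\substack{x\in Y\subseteq X\\Y\text{ connected}}}\omega(Y)Z_{X\setminus N[Y]},$$
where $N[Y]$ consists of $Y$ and its neighbors. There are at most $(e(\mathfrak d+1))^j$ connected sets of size $j$ containing $x$. For small $r=r(\mathfrak d)$, induction on $|X|$ therefore shows that $Z_X\ne0$ and
$$\Big|\frac{Z_X}{Z_{X\setminus x}}-1\Big|\le\sum_{j\ge1}\big(e(\mathfrak d+1)(e^{3r}-1)2^{\mathfrak d+1}\big)^j\le\frac12 .$$

Put $\Psi=\log Z_{[m]}$. Since $\partial_x\Psi=\partial_x\log(Z_{[m]}/Z_{[m]\setminus x})$, Cauchy's estimate gives $|\partial_x\Psi|\le1/r$ for $\|\mathbf z\|_\infty\le2r$. Apply it again in a direction whose entries have modulus one. This gives $\sum_y|\partial_x\partial_y\Psi|\le r^{-2}$ for $\|\mathbf z\|_\infty\le r$. The Hessian is symmetric, so its operator norm is also at most $r^{-2}$.

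The function $M_A(z)=\tau(Ae^{zG})/\tau(e^{zG})$ is a directional derivative of $\Psi$. Hence $|M_A'(z)|\le C\sqrt v$ for $|z|\le r/2$. Moreover, $M_A(0)=0$ and $M_A'(0)=\langle A,G\rangle$. The Schwarz lemma gives
$$|M_A'(z)-\langle A,G\rangle|\le C\sqrt v\,|z|.$$
Integration proves (b). Taking $A=G/\sqrt v$, choosing $s_0$ small, and applying Cauchy's estimate once more proves (a).

The Hessian bound also shows that the second derivative of $\log\tau(e^{zA})$ is bounded on $|z|\le r$. So its fourth derivative at zero, which is $\tau(A^4)-3$, is bounded.

Finally, a given non-identity Pauli operator is proportional to $P_xP_y$ for at most $2(\mathfrak d+1)$ ordered pairs. Indeed, one factor must act on a fixed qubit of its support, and this factor determines the other. Only overlapping pairs contribute to $[G,A]$. Cauchy–Schwarz gives $\|[G,A]\|_F^2\le32\mathfrak d(\mathfrak d+1)$. ∎

By (a) and Taylor's formula, for real $\beta,s\in[-s_0,s_0]$,
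$$|e^{F(\beta+is)-F(\beta)}|\le e^{-vs^2/4}.\tag{8}$$

## Appendix C: Rigidity of local Hamiltonians

*Proof of Theorem 4.* Set
$$\ell=2\pi/s_0,\qquad\sigma_0=1/(8\ell),\qquad c_0=\sigma_0^2/24,$$
and assume throughout that $v$ is large. Let $\mu$ be the spectral distribution of $G$ under $\tau$. Fix a unit $A\perp G$ in $\mathcal V$ and $f\in\mathcal B(\sigma_0,e^{c_0v})$. We may assume that $\|A-f(G)\|_F\le1$. Then $\int|f|^2d\mu\le4$.

**Step 1: Density of states.** We claim that
$$\mu([E-\ell,E+\ell])\ge c'v^{-1/2}e^{-2E^2/v}\qquad(|E|\le s_0v/2).\tag{9}$$
Since $F'(0)=0$, Lemma 5(a) gives a real $\beta$ with $F'(\beta)=E$ and $|\beta|\le2|E|/v\le s_0$. Define the probability measure $d\mu_\beta(x)=e^{\beta x-F(\beta)}d\mu(x)$.

The function $\varphi(y)=\operatorname{sinc}^2(\pi y)/(1-y^2)$ is at most $\mathbf 1_{[-1,1]}(y)$. It is integrable and entire of exponential type $2\pi$. So its Fourier transform is continuous and supported in $[-2\pi,2\pi]$. Poisson summation gives $\widehat\varphi(0)=1$. Consequently,
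$$\mu_\beta([E-\ell,E+\ell])\ge\frac\ell{2\pi}\int_{-s_0}^{s_0}\widehat\varphi(\ell s)\,e^{F(\beta+is)-F(\beta)-isE}\,ds.$$

Substitute $s=y/\sqrt v$. By (8), the integrand is bounded by $Ce^{-y^2/4}$. By Lemma 5(a), its exponent is $-y^2F''(\beta)/(2v)+\mathcal O(|y|^3/\sqrt v)$. The right side is therefore $(\ell+o(1))/\sqrt{2\pi F''(\beta)}\ge c'/\sqrt v$, uniformly in $G$ and $\beta$.

On $[E-\ell,E+\ell]$ we have $e^{F(\beta)-\beta x}\ge e^{-2E^2/v-2\pi}$, because $F(\beta)\ge0$. This proves (9).

**Step 2: Localizing $f$.** Define
$$J=\lfloor c_0v\rfloor,\qquad w(E)=\operatorname{sinc}\Big(\frac{\sigma_0E}{2J}\Big)^{2J},\qquad E_*=\frac{2\pi J}{\sigma_0}\le\frac{s_0v}2.$$
Then $0\le w\le1$. We have $\operatorname{sinc}y\le e^{-y^2/6}$ for $|y|\le\pi$, and $|\operatorname{sinc}y|\le1/|y|$ everywhere. It follows that
$$w(E)\le e^{-2E^2/v}\quad(|E|\le E_*),\qquad w(E)\le\pi^{-2J}(E_*/E)^2\quad(|E|\ge E_*).\tag{10}$$

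The function $h=wf$ lies in $L^2(\mathbb R)$ and has Fourier support in $[-2\sigma_0,2\sigma_0]$. Hence $\|h'\|_2\le2\sigma_0\|h\|_2$. On each interval $I_j=[(2j-1)\ell,(2j+1)\ell]$, the fundamental theorem of calculus gives
$$\int_{I_j}|h|^2\le4\ell\min_{I_j}|h|^2+8\ell^2\int_{I_j}|h'|^2.$$
Sum over $j$ and use $32\ell^2\sigma_0^2=1/2$. This gives $\|h\|_2^2\le8\ell\sum_j\min_{I_j}|h|^2$.

If $I_j\subseteq[-E_*,E_*]$, then (9) and (10) give
$$\min_{I_j}|h|^2\le\frac{\max_{I_j}w^2}{\mu(I_j)}\int_{I_j}|f|^2d\mu\le C\sqrt v\int_{I_j}|f|^2d\mu.$$
For each remaining interval, evaluate $h$ at the outer endpoint and use $|f|\le e^{J+1}$. By (10), these intervals contribute at most $C(1+E_*)e^{2J}\pi^{-4J}\le C$ in total. Thus
$$\|h\|_2\le Cv^{1/4}.\tag{11}$$

**Step 3: The localized function has small overlap with $A$.** By Lemma 5(b) and (8),
$$|\tau(Ae^{isG})|\le C\sqrt v\,s^2e^{-vs^2/4}\qquad(|s|\le2\sigma_0).$$
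The right side has $L^2$ norm at most $Cv^{-3/4}$. Fourier inversion, Cauchy–Schwarz and (11) give
$$|\tau(Ah(G))|\le Cv^{-1/2}.\tag{12}$$

**Step 4: The window retains $A$.** Let $\Pi$ be the spectral projector of $G$ onto $|E|>b\sqrt v$. Chebyshev's inequality gives $\tau(\Pi)\le b^{-2}$. By Lemma 5(c), $\tau(A^2\Pi)\le\sqrt{\tau(A^4)\tau(\Pi)}\le1/2$ for a large constant $b$.

For $|E|\le b\sqrt v$ we have $w(E)\ge(1-C/J)^{2J}\ge c'$. Therefore $\tau(A^2w(G))\ge2\kappa$ for some $\kappa=\kappa(\mathfrak d)>0$. Since $\|w(G)A\|_F\le1$, (12) yields
$$\|A-f(G)\|_F\ge\big|\tau\big(Aw(G)(A-f(G))\big)\big|\ge2\kappa-Cv^{-1/2}\ge\kappa .\qquad∎$$

## Appendix D: Learning in the large error regime

### 1. Proof of Lemma 3

Apply each query in a block to half of a fresh maximally entangled state, with $t$ uniform on $[T,T+w]$. Let $i$ be a uniform index in the block, and put
$$u=\theta_i(t),\qquad U_u=e^{-iuH},\qquad\rho=\mathbb E_u|U_u\rangle\langle U_u|.$$
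All values of $u$ lie in an interval of length $\sigma=2\delta T+2w$.

To obtain $N_0$ copies of $\rho$, store a block of $N_1$ outputs and draw $N_0$ independent uniform indices. A collision has probability at most $N_0^2/N_1$. So the selected registers are within that trace distance of $\rho^{\otimes N_0}$. We take $N_1=100N_0^2$.

Consider the positive semidefinite quadratic form on $\mathcal V$
$$Q(A)=\operatorname{tr}\big(\rho\,A\,g_\lambda(\rho)\,A\big)=\mathbb E_u\langle AU_u|g_\lambda(\rho)|AU_u\rangle,$$
where $A$ acts on the first register. We will take $\Gamma\ge1/\lambda$.

*The form is large on the complement of $H$.* Let $A\perp H$ be unit. Apply (3) to $AU_u$, and multiply on the right by $U_u^\dagger$. This gives $\|g_\lambda(\rho)|AU_u\rangle\|=\|A-f(H)\|_F$ for some $f\in\mathcal B(\sigma,1/\lambda)$. Since $g_\lambda\ge g_\lambda^2$, rigidity implies $Q(A)\ge\kappa^2$.

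*The form is small on $H$.* Each $|U_u\rangle$ is within $\sigma\sqrt m/J$ of one of $J$ states on an equally spaced time grid. So the eigenvalues of $\rho$ after the $J$ largest sum to at most $m\sigma^2/J^2$. As $xg_\lambda(x)\le\min\{x,\lambda\}$,
$$\beta:=\operatorname{tr}(\rho g_\lambda(\rho))\le J\lambda+m\sigma^2/J^2.$$

For $h>0$, Taylor's formula gives $\|HU_u-i(U_{u+h}-U_u)/h\|_F\le hm^2/2$. Conditioned on the query index, $u$ is supported on an interval, with density between $1/(2w)$ and $1/((1-\delta)w)$. The shifted time $u+h$ leaves this interval with probability at most $h/((1-\delta)w)$. Inside the interval, its density is at most $2/(1-\delta)$ times that of $u$. Therefore
$$Q(H)\le\frac{mh}{(1-\delta)w}+\frac{9\beta}{(1-\delta)h^2}+h^2m^4.$$
Set $\nu=(\kappa\eta/6)^2$. Choose $h$, then $1/J$, then $\lambda$ inverse-polynomially small, so that $Q(H)\le\nu\kappa^2$. Then $Q(H/\|H\|_F)\le\nu$.

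*Estimation.* The matrix of $Q$ has entries $\operatorname{Re}\operatorname{tr}(\rho P_xg_\lambda(\rho)P_{x'})$, and
$$g_\lambda(\rho)=\int\frac\lambda2e^{-\lambda|y|}e^{iy\rho}\,dy.$$
Sample $y$ from this density, truncated at $\mathcal O(\lambda^{-1}\log(m/\nu))$. Run a Hadamard test of $P_xe^{iy\rho}P_{x'}$ on a copy of $\rho$, using the first primitive in Appendix B. Polynomially many copies estimate $Q$ to operator-norm error $\nu$, with probability at least $0.99$.

Let $\widehat H$ be a unit minimizer of the estimated form. Then $Q(\widehat H)\le3\nu$. If $A$ is its component orthogonal to $H$, the triangle inequality for $\sqrt Q$ gives
$$\kappa\|A\|_F\le\sqrt{3\nu}+\sqrt\nu\le\kappa\eta/2.$$
So $\widehat H$ is within $\eta$ of one of $\pm H/\|H\|_F$. ∎

### 2. Proof of Lemma 4

Let $v=\|H\|_F^2$ and $\chi(s)=\tau(e^{isH})$. We first show that every interval $I$ of length $s_0$ satisfies
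$$\int_I|\chi(s)|^2ds\le C/\sqrt v.\tag{13}$$
The function $|\chi|^2$ is the Fourier transform of a probability measure. The triangle function $(1-|s|/s_0)_+$ has nonnegative Fourier transform. Hence the integral of $|\chi|^2$ against a translate of the triangle is largest when the translate is centered at zero. There, (8) bounds it by $C/\sqrt v$. This proves (13).

Take a grid of spacing $1/(4T)$ covering $[-2\sqrt m,2\sqrt m]$. Assign each query in a block a uniform grid point $y$ and a uniform time $t\in[T,2T]$. Apply the query to half of $|\Phi\rangle$, apply $e^{iyt\widehat H}$, and test for $|\Phi\rangle$. Averaged over the block, the acceptance probability for $y$ is within $\mathcal O(T\sqrt m\,\eta)$ of
$$p(y)=\mathbb E_{i,t}\,|\chi(yt/b_0-\theta_i(t))|^2.$$
By Chebyshev's inequality and the assumption on $\eta$, a polynomial block estimates every $p(y)$ to within a small constant times $1/\sqrt m$, with probability at least $0.98$. Let $\widehat b$ maximize the estimate.

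For each $(i,t)$, consider the grid point nearest to $b_0\theta_i(t)/t$. At this point the argument of $\chi$ has modulus at most $1/(2\sqrt v)$. Since $\operatorname{Re}\chi(s)\ge1-vs^2/2$, we then have $|\chi|^2\ge1/2$. At most $8\delta T\sqrt v+3$ grid points arise in this way, so
$$\max_yp(y)\ge\frac1{16\delta T\sqrt v+6}.\tag{14}$$

Now suppose that $x=|y/b_0-1|>s_1/T$. By assumption, $x\ge2\delta$. The derivative of $yt/b_0-\theta_i(t)$ in $t$ has constant sign and modulus in $[x/2,3x/2]$. For fixed $i$, the argument of $\chi$ thus has density at most $2/(xT)$ on an interval of length at most $3xT/2$. By (13),
$$p(y)\le\frac{C'}{s_1\sqrt v}$$
for a constant $C'=C'(\mathfrak d)$. When $\delta T$ and $1/\sqrt v$ are small enough, (14) is at least twice this bound. The gap is then $\Omega(1/\sqrt m)$, so such a $y$ is not selected. ∎

## Appendix E: Lower bound

*Proof of Theorem 3.* Write $H_y=(\frac12+y)Z_1+\sum_{j\ge2}Z_j$ and $H_\pm=H_{\pm2\varepsilon}$.

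**A learner distinguishes $H_+$ from $H_-$.** The sine of the angle between them is $4\varepsilon\sqrt{n-1}/(\|H_+\|_F\|H_-\|_F)$. If one line were within $\varepsilon$ of both, the triangle inequality for this distance would give
$$4\varepsilon\sqrt{n-1}\le\varepsilon(\|H_+\|_F+\|H_-\|_F)\le2\varepsilon\sqrt n,$$
which is false for $n\ge2$.

**The query channel.** The Hamiltonian $H_0$ has $N=2n$ energy levels with unit spacing. Let $\Pi_j$ be their projectors. On each level $Z_1$ is constant, so $H_y$ has energy $E_j(y)=E_j(0)\pm y$ there. Since the errors are independent and hidden, a query of length $t$ is the channel
$$\rho\mapsto\sum_{j,k}C_y(j,k)\,\Pi_j\rho\Pi_k,\qquad C_y(j,k)=\phi\big(E_j(y)-E_k(y)\big),\qquad\phi(\omega)=e^{-it\omega}\operatorname{sinc}(\delta t\omega).$$
Any positive semidefinite matrix with unit diagonal defines a channel by the same formula.

Uniformly in $t$, we have $|\phi'(\omega)|\le3/(\delta|\omega|)$. For $|y|\le1/4$ and $j\ne k$, it follows that $|C_y(j,k)-C_0(j,k)|\le12|y|/(\delta|j-k|)$. Summing over a row gives
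$$\|C_\pm-C_0\|_\infty\le\beta:=48\varepsilon(1+\ln N)/\delta.$$

**The smallest eigenvalue.** We claim that $C_0\succeq\mu I$ for all $t\ge T$. For a unit vector $a$, the number $a^\dagger C_0a$ is the mean of $|p(e^{is})|^2$ over an interval of length $2\delta t$, where $p(z)=\sum_{j<N}a_jz^j$. If $\delta t\ge\pi$, full periods cover at least half of this interval. The mean is then at least $1/2$.

Otherwise, take nodes $z_k=e^{i(s+k\delta t/N)}$ for $0\le k<N$. They satisfy $|z_k-z_l|\ge2\delta t|k-l|/(\pi N)$. Using $k!(N-1-k)!\ge(N/(2e))^{N-1}$, we get
$$\prod_{l\ne k}|z_k-z_l|\ge\Big(\frac{\delta t}{\pi e}\Big)^{N-1}.$$
Lagrange interpolation therefore gives
$$1\le\max_{|z|=1}|p(z)|^2\le N\Big(\frac{2\pi e}{\delta t}\Big)^{2N-2}\sum_k|p(z_k)|^2.$$
Average over $s$ so that the nodes sweep out half of the interval. Since $N\le2^{N-1}$, the mean over the whole interval is at least
$$\frac12\Big(\frac{\delta t}{4\pi e}\Big)^{2N-2}\ge\Big(\frac{\delta T}{40}\Big)^{4n}.$$
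This proves the claim.

**Reduction to a coin.** If $\beta>\mu/2$, the claimed lower bound is a constant, and at least one query is needed. Otherwise, put $\overline C=(C_++C_-)/2$ and $D=(C_+-C_-)/2$. Then $\overline C\succeq(\mu/2)I$, the diagonal of $D$ vanishes, and $\|D\|_\infty\le\beta$.

So both matrices $\overline C\pm\frac\mu{2\beta}D$ define channels, and these channels do not depend on which Hamiltonian is present. The matrix $C_\pm$ is their mixture, with weight $\frac12\pm\beta/\mu$ on the first. This weight does not depend on $t$.

Any adaptive $\mathcal N$-query algorithm can therefore be simulated from $\mathcal N$ independent flips of a coin with heads probability $\frac12\pm\beta/\mu$. Distinguishing these two coins requires $\Omega(\mu^2/\beta^2)$ flips, which is the stated bound. ∎
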